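\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Which Orders of Play Can Learning Create?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a decision-maker and strategic agents learn at different speeds, a leader and a follower can emerge although nobody assigned these roles. This is known for two players whose timescales are far apart. We determine what happens with any number of players, in any finite game, for all algorithms with low bandit regret on time intervals and all generic polynomial timescales. The possible limits of play form a polytope, which we describe exactly. For exponential weights and similar learners, each player occupies an interval of timescales, running from the time for which it holds an action to the time it needs to adapt. Play then approaches the equilibria of a sequential game in which one player precedes another exactly when its interval lies entirely above the other's. We prove that the orders of play that timescales can enforce are precisely the \emph{interval orders}. With the usual step size, leading an opponent requires making fewer updates than the square root of the opponent's number of updates. In particular, a decision-maker can update polynomially more often than the agents and still fail to reverse the order of play.
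\end{abstract}

\section{Introduction}

A platform that deploys a predictive model and the people scored by that model both learn from experience. Neither side is told to move first. The standard model of \emph{strategic classification} nevertheless gives the first move to the decision-maker \cite{hmpw}, and its predictions depend on this choice.

Zrnic, Mazumdar, Sastry and Jordan \cite{zmsj} proposed that the order of play is itself a product of learning. They studied a decision-maker and a single block of agents. If the ratio of update frequencies is sent to infinity before the number of epochs, the slower side becomes the Stackelberg leader. They also found that both sides can gain when the agents lead, and they asked what happens when both can choose their timescales.

A market usually has more than two clocks. One lender may retrain daily and its competitor monthly, while different groups of applicants revise their behavior at rates in between. It is not clear that such a system has an order of play at all. If it does, the natural guess is that the players line up by update frequency. We show that this guess is wrong, and we determine which orders do arise.

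\subsection{Our contribution}

We describe a learner by three timescales. Its \emph{epoch length} is the time for which it holds an action. Its \emph{inertia} is the time that passes before a change in the environment can affect its play. Its \emph{adaptation time} is the length of the intervals on which it is guaranteed low average regret. Every algorithm has inertia at least equal to its epoch length, so the only substantive assumption is low regret.

When all players update in every round, the limits of no-regret play are the coarse correlated equilibria, or the correlated equilibria in the case of swap regret. Our main result is the corresponding statement for players on different clocks.

\begin{theorem}[Informal]\label{thm:inf1}
Let any number of no-regret learners play a finite game on generic timescales. The possible limits of play are exactly the equilibrium outcomes of the following sequential game. Player $j$ may condition on the action of player $i$ if the epochs of $i$ outlast the inertia of $j$. It must have no regret after every action of $i$, including actions that are never taken, if the epochs of $i$ outlast the adaptation time of $j$.
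\end{theorem}

The theorem needs no convexity or uniqueness assumption, and the learners need not observe one another. For exponential weights with fixed share, inertia and adaptation time agree up to a logarithmic factor. Each player then occupies one interval of timescales, and two players move simultaneously when their intervals overlap. A partial order obtained by comparing intervals in this way is called an interval order.

\begin{theorem}[Informal]\label{thm:inf2}
An order of play can be enforced by a choice of timescales, in all games and for all no-regret learners, if and only if it is an interval order.
\end{theorem}

Thus learning creates orders that are not sequences of stages: one player can lead a second while a third moves simultaneously with both. Other natural orders cannot be enforced. If each of two platforms leads its own users, then one of them also leads the other's users.

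To prove Theorem \ref{thm:inf1}, we freeze a round and ask what each player would be doing had the slower players chosen differently in their current epochs. The answers form a strategy profile in a sequential game. Inertia shows that this profile predicts the effect of any such intervention, and low regret gives the incentive constraints. The argument treats all timescales at once, so errors do not compound across the levels of a hierarchy.

We draw three consequences for the questions in \cite{zmsj}. Under standard tuning, leadership obeys a square-root law. In the linear regression example of that paper, the gain from reversing the order disappears once the agents split into enough independent groups. Finally, when two players choose their timescales from a finite menu, an order is stable exactly when both weakly prefer it to simultaneous play.

\subsection{Related work}

Our starting point is \cite{zmsj}. Loftin et al.\ \cite{loftin} obtain local Stackelberg equilibria by having a leader hold its perturbations for long periods, and they propose a way for two players to negotiate roles. Closest to our mechanism is the work of Ratto et al.\ \cite{ratto}. They show that two scalar extremum-seeking controllers approach either a Nash or a Stackelberg equilibrium, depending on four timescales. The principle that a probe must be slower than the response it is meant to measure comes from that literature \cite{kw}. These works give sufficient conditions for two players with continuous actions. We give an exact description for any number of players and a general class of algorithms, with finitely many actions.

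Different step sizes alone need not create leaders. Leslie and Collins \cite{lc} use them to reach smoothed Nash equilibria, and Xu et al.\ \cite{xyz} report experiments in which the slower learner does worse. Ashkenazi-Golan et al.\ \cite{agppz} study a meta-game in which learning rates affect the path of play but not its limit. Another line of work designs a leader to steer a no-regret follower, with the roles fixed in advance \cite{dss,bsv,zmm}. The value of coordination among agents who face a retraining platform is studied in \cite{zzm}.

The synchronous theory is classical \cite{fv,hmc,bm}. Converse statements are usually proved by following a schedule and falling back on a no-regret algorithm \cite{mp,bsv}. We borrow this device. The added difficulty is that our regret involves unobserved reactions, and one player's fallback can set off another's. Holding actions to account for an opponent's reaction is the batching idea of Arora et al.\ \cite{adt}. Our incentive constraints resemble counterfactual regret and its equilibria \cite{cfr,morrill}, where the game tree is given, and our interventions are those of structural causal models \cite{pearl}. The order theory that we use is due to Fishburn \cite{fishburn} and to Scott and Suppes \cite{ss}.

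\subsection{Organization}

Section \ref{sec:model} defines learners, their clocks and the equilibrium notion. Section \ref{sec:dynamics} characterizes the limits of play, and Section \ref{sec:orders} classifies the resulting orders. Section \ref{sec:sc} returns to strategic classification. Section \ref{sec:discussion} states the limitations. Proofs are in the Appendix.

\section{Model}\label{sec:model}

We first describe the interaction, then the guarantees of a learner, and then the sequential game that appears in the limit.

\subsection{Basic concepts and notation}

There are $n$ players. Player $i$ has a set $A_i$ of at most $K$ actions and a loss $\ell_i:A\to[0,1]$, where $A=\prod_iA_i$. In examples we omit the rescaling of losses to $[0,1]$. For a set $S$ of players, $A_S=\prod_{i\in S}A_i$.

The game is played for $T$ rounds. Player $i$ \emph{updates} in rounds $1,1+h_i,1+2h_i,\dots$ and holds its action in between. These periods are its \emph{epochs}, and $u_i(t)$ denotes the first round of the epoch containing $t$. In every round each player receives a fresh, independent, private random seed. An algorithm chooses an action as a function of past play and the player's seeds so far. This includes algorithms that see only their own, possibly noisy, losses. We write $\cF_t$ for the $\sigma$-field generated by all seeds through round $t$, and $a^t$ for the profile played in round $t$. The empirical distribution of $a^1,\dots,a^T$ is $\hat\nu_T$.

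For $c\in A_S$, the \emph{$(t,c)$-run} uses the same seeds and algorithms, except that each $i\in S$ plays $c_i$ from round $u_i(t)$ onward. Its profile in round $t$ is denoted by $a^t[c]$. We write $j\to b$ for the assignment of action $b$ to player $j$. Thus $a^t[j\to b]$ is what would be played in round $t$ had $j$ chosen $b$ for its current epoch.

\subsection{Learners and their clocks}

Let $\Phi_j$ be the set of constant maps $A_j\to A_j$ (external regret) or the set of all such maps (swap regret). Unless stated otherwise, our results hold for either choice.

\paragraph{Adaptation.} We require that for all algorithms of the other players, all intervals $W=\{v,\dots,v'\}$ of rounds and all $\phi\in\Phi_j$,
\begin{equation}\label{eq:R}\tag{R}
\E\Big[\sum_{t\in W}\Big(\ell_j(a^t)-\ell_j\big(a^t[j\to\phi(a^t_j)]\big)\Big)\,\Big|\,\cF_{v-1}\Big]\le\epsilon_j|W|+r_j.
\end{equation}
This is the usual interval guarantee of an adversarial bandit algorithm that treats each epoch as one pull. The loss of an arm includes whatever reaction it provokes within the epoch. Condition \eqref{eq:R} plays the part of both rationality conditions (A1) and (A2) of \cite{zmsj}, and the player is not told which role it has.

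\paragraph{Inertia.} An algorithm has inertia $s_j$ if there are numbers $\omega_j(v)\ge0$, with $\sum_{v=2}^T\omega_j(v)\le T/s_j$, that have the following property. Run it on the same seeds against two choices of the other players' algorithms. If the resulting plays $a$ and $\tilde a$ always coincide before round $u$, then
\begin{equation}\label{eq:I}\tag{I}
\P\{a^t_j\ne\tilde a^t_j\}\le\sum_{u<v\le t}\omega_j(v)\qquad\text{for all }t.
\end{equation}
Every algorithm has inertia $h_j$, by taking $\omega_j=1$ at its updates and $0$ elsewhere. In the same way, an algorithm that processes new data only once every $s$ rounds has inertia $s$.

\paragraph{Clocks.} A \emph{learner} consists of one algorithm for each horizon $T$. Let $0\le\alpha_j\le\sigma_j\le\rho_j<1$ with $\alpha_j<\rho_j$. The learner has \emph{clock} $(\alpha_j,\sigma_j,\rho_j)$ if it satisfies \eqref{eq:R} and \eqref{eq:I} with
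\[
h_j=T^{\alpha_j+o(1)},\qquad s_j\ge T^{\sigma_j-o(1)},\qquad r_j\le T^{\rho_j+o(1)},\qquad\epsilon_j=o(1).
\]
A clock is \emph{sharp} if $\sigma_j=\rho_j$. The clocks are \emph{generic} if $\alpha_i\notin\{\sigma_j,\rho_j\}$ whenever $i\ne j$. They determine two sets for each player:
\[
O_j=\{i:\alpha_i>\sigma_j\},\qquad P_j=\{i:\alpha_i>\rho_j\}\subseteq O_j.
\]
Informally, $j$ can react to the players in $O_j$ and must adapt to those in $P_j$. If $i\in O_j$ then $\alpha_i>\alpha_j$, so this relation has no cycles. Since $\sigma_i\ge\alpha_i$, we also have
\begin{equation}\label{eq:closed}
i\in P_j\quad\Longrightarrow\quad O_i\subseteq P_j.
\end{equation}

\subsection{The induced sequential game}

A \emph{strategy} of player $j$ is a map $f_j:A_{O_j}\to A_j$. Given a strategy profile $f$ and $c\in A_S$, let $f[c]$ be the unique action profile $a$ with
\begin{equation}\label{eq:struct}
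a_i=c_i\quad(i\in S),\qquad a_k=f_k(a_{O_k})\quad(k\notin S).
\end{equation}
A distribution $\pi$ over strategy profiles is an \emph{equilibrium} if
\begin{equation}\label{eq:eq}
\E_{f\sim\pi}\Big[\one\{f_{P_j}=g\}\Big(\ell_j(f[x])-\ell_j\big(f[x,\,j\to\phi(f[x]_j)]\big)\Big)\Big]\le0
\end{equation}
for every player $j$, every profile $g$ of strategies of $P_j$, every $x\in A_{P_j}$ and every $\phi\in\Phi_j$. In words, whatever its predecessors intend and whatever they actually do, $j$ cannot gain by deviating, taking the reactions of later players into account.

Let $\cE(O,P)$ be the set of laws of $f[\emptyset]$ under equilibria $\pi$. It is a polytope. For a strict partial order $\succ$, where $i\succ j$ is read as ``$i$ leads $j$,'' we write $\cE(\succ)$ for the set obtained with $O_j=P_j=\{i:i\succ j\}$.

For the empty order, $\cE(\succ)$ is the set of coarse correlated or correlated equilibria. For a total order in a game without ties, applying \eqref{eq:eq} from the last player to the first shows that $\cE(\succ)$ contains only the backward-induction outcome. With two players, these outcomes are the two Stackelberg equilibria considered in \cite{zmsj}.

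\section{Learning dynamics}\label{sec:dynamics}

We show that $\cE(O,P)$ is exactly the set of possible limits. In particular, the $3n$ exponents affect this set only through the comparisons recorded in $O$ and $P$.

\subsection{Convergence to equilibrium}

\begin{theorem}\label{thm:forward}
In every finite game, and for all learners with generic clocks, the distance from $\hat\nu_T$ to $\cE(O,P)$ tends to zero in probability as $T\to\infty$.
\end{theorem}

\begin{remark}
The proof gives bounds at every horizon (Lemmas \ref{lem:structure} and \ref{lem:incentive}). Apart from $\epsilon_j$ and a sampling error, the expected violation of each constraint is bounded by a sum of ratios of timescales. Polynomial separation therefore suffices at any fixed depth.
\end{remark}

\subsection{Attaining every equilibrium}

\begin{theorem}\label{thm:converse}
Fix a finite game and generic clocks. The set $\cE(O,P)$ is nonempty, and for every $\nu\in\cE(O,P)$ there are learners with these clocks such that $\hat\nu_T\to\nu$ in probability.
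\end{theorem}

The learners in this theorem are designed for $\nu$. They use no shared randomness, and they satisfy \eqref{eq:R} and \eqref{eq:I} against arbitrary opponents.

\subsection{Exponential weights}

Consider Exp3 with fixed share \cite{exp3,hw}, which uses only the player's own losses. It starts from the uniform distribution $p$. In each epoch it draws $b\sim p$ by inverting the distribution function at a uniform seed, observes its average loss $\lambda$ over the epoch, and sets
\begin{equation}\label{eq:exp3}
\hat\lambda(b')=\frac{\lambda\one\{b'=b\}}{p(b)},\qquad q(b')\propto p(b')e^{-\eta\hat\lambda(b')},\qquad p\leftarrow\Big(1-\frac1T\Big)q+\frac1T\,\mathrm{Unif}(A_j).
\end{equation}

\begin{proposition}\label{prop:exp3}
Let $0\le\alpha<\rho<1$. With epoch length $h=T^{\alpha+o(1)}$ and step size $\eta=T^{\alpha-\rho+o(1)}$, update \eqref{eq:exp3} has the sharp clock $(\alpha,\rho,\rho)$ for external regret.
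\end{proposition}

This learner thus occupies the timescales from $h$ to $h/\eta$.

\section{Possible orders of play}\label{sec:orders}

A strict partial order is an \emph{interval order} if one can assign a closed real interval to each player so that $i\succ j$ exactly when the interval of $i$ lies entirely above that of $j$. By Fishburn's theorem \cite{fishburn}, a finite strict partial order is an interval order if and only if
\begin{equation}\label{eq:fishburn}
i\succ j\text{ and }k\succ l\quad\Longrightarrow\quad i\succ l\text{ or }k\succ j.
\end{equation}
We say that generic clocks \emph{enforce} $\succ$ if, in every finite game and for all learners with these clocks, $\hat\nu_T$ approaches $\cE(\succ)$ in probability.

\begin{theorem}\label{thm:orders}
Let $\succ$ be a strict partial order on the players.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Generic clocks enforce $\succ$ if and only if $O_j=P_j=\{i:i\succ j\}$ for all $j$. In particular, sharp generic clocks enforce the order of the intervals $[\alpha_i,\rho_i]$.
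\item Some generic clocks enforce $\succ$ if and only if $\succ$ is an interval order.
\item If $\succ$ is not an interval order, there is a game in which $\cE(\succ)$ consists of a single action profile, and no learners with sharp generic clocks converge to it. This holds even if the clocks and the algorithms are designed for that game.
\end{enumerate}
\end{theorem}

When $O\ne P$, the timescales leave the order undecided. For example, take two players with $O_2=\{1\}$ and $P_2=\emptyset$. The faster player can punish actions that are never taken. Hence any pair $(x,y)$ in which $y$ is a best response to $x$ and $\ell_1(x,y)\le\min_{x'}\max_{y'}\ell_1(x',y')$ is a possible limit.

A learner that makes $M$ updates is usually given a step size of order $M^{-1/2}$. Under this tuning, update frequencies do determine the order, in the following way.

\begin{corollary}[Square-root law]\label{cor:sqrt}
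Suppose each player $i$ makes $M_i=T^{m_i+o(1)}$ updates \eqref{eq:exp3} with step size $M_i^{-1/2}$, where $0<m_i\le1$ and $2m_i\ne m_j$ for all $i,j$. Then $\hat\nu_T$ approaches $\cE(\succ)$ for external regret, where
\[
i\succ j\quad\Longleftrightarrow\quad m_i<m_j/2.
\]
The orders obtained in this way are exactly the semiorders, that is, the interval orders that have a representation by intervals of equal length \cite{ss}.
\end{corollary}

For instance, if three players make $T^{0.4}$, $T^{0.6}$ and $T$ updates, then the first leads the third, and the second moves simultaneously with both.

\section{Consequences for strategic classification}\label{sec:sc}

\subsection{Linear regression}

We take the regression example of \cite[Section 4.1]{zmsj} in one dimension and split the agents into $m$ equal groups that learn separately. In every group the feature has mean zero and variance one, and the label is the feature plus independent centered noise. Group $i$ adds a shift $\mu_i$ to the feature. The shift comes from a finite subset of $[0,B]$ that contains $1$ and $B$, where $B>1$. The decision-maker chooses a slope $\theta$. Up to a constant, the losses of the decision-maker and of group $i$ are
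\[
L(\mu,\theta)=\tfrac12(1-\theta)^2+\tfrac12\theta^2Q(\mu),\qquad R_i(\mu,\theta)=-\mu_i\theta,\qquad\text{where }Q(\mu)=\frac1m\sum_{i=1}^m\mu_i^2.
\]
The slope ranges over a finite set of positive numbers that contains all best responses $1/(1+Q(\mu))$. For $m=1$, both sides strictly prefer the agents' equilibrium $(\mu,\theta)=(1,1/2)$ to the decision-maker's equilibrium $(B,1/(1+B^2))$ \cite{zmsj}.

\begin{proposition}\label{prop:regression}
Suppose all players are learners with sharp generic clocks.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $m=1$, then $\hat\nu_T$ concentrates on the agents' equilibrium when $\alpha_{\mathrm{agents}}>\rho_{\mathrm{dm}}$, and on the decision-maker's equilibrium otherwise.
\item If $m>B^2$, then for every choice of such clocks $\hat\nu_T$ concentrates on $\mu_1=\dots=\mu_m=B$ and $\theta=1/(1+B^2)$.
\end{enumerate}
\end{proposition}

For example, under the tuning of Corollary \ref{cor:sqrt}, let the decision-maker update in every round and a single block of agents every $T^{0.4}$ rounds. The ratio of frequencies diverges, yet play converges to the decision-maker's equilibrium. This is consistent with \cite[Theorem 3.6]{zmsj}, which takes its two limits one after the other.

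\begin{remark}
Theorem 3.4 in the arXiv version of \cite{zmsj} asserts that a constant ratio $\tau$ suffices for a zeroth-order leader facing gradient descent. It does not hold as stated, because its proof omits the change in the leader's perturbation between epochs. Take $R=\frac12(\mu-\theta)^2$, so that $\mu_t=\kappa\mu_{t-1}+(1-\kappa)\theta_t$ with $\kappa=(1-\eta_\mu)^\tau>0$. The deployed model is $\theta_t=\bar\theta_t\pm\delta$ with a fresh random sign, so $\E|\mu_t-\theta_t|\ge\kappa\delta$. Over $M$ epochs with $\delta\asymp M^{-1/4}$, these errors sum to $\Omega(M^{3/4})$, against the stated $O(M^{1/2})$. For $L=\frac12\theta^2+\mu$, the leader's gradient estimate has conditional mean $\bar\theta_t+1-\kappa$, while the gradient of its Stackelberg risk is $\bar\theta_t+1$.
\end{remark}

\subsection{Choosing timescales}

Zrnic et al.\ suggest that two players who both want to lead might slow down until no interaction remains. Our characterization gives a player another option. By updating often with a small step size, it can overlap every interval available to its opponent.

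Let each of two players choose a sharp clock with $\alpha\in\mathcal A$, $\rho\in\mathcal R$ and $\alpha<\rho$. Here $\mathcal A,\mathcal R\subset[0,1)$ are disjoint finite sets with $\min\mathcal A<\min\mathcal R<\max\mathcal A<\max\mathcal R$. Suppose that $\cE(\succ)$ is a singleton for each of the three orders on two players. By Theorem \ref{thm:forward}, the clocks then determine the limiting average losses, and these define a meta-game.

\begin{proposition}\label{prop:meta}
An order of play arises in a pure Nash equilibrium of the meta-game if and only if both players weakly prefer it to simultaneous play.
\end{proposition}

The relevant comparison for a follower is therefore with simultaneous play, as in the endogenous timing games of Hamilton and Slutsky \cite{hs}. In the regression example with $m=1$, the reversed order passes this test. The proposition relies on there being a largest available adaptation time.

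\section{Discussion}\label{sec:discussion}

No-regret learning on separate clocks turns a simultaneous game into a sequential one. The limits of play are the equilibria of that game, and the orders that can be enforced are the interval orders. Update frequency fixes one endpoint of a player's interval, and the speed of adaptation fixes the other.

The results concern finite action sets and the empirical distribution of play. They require low regret on intervals, which excludes algorithms that never discount old data. They also exclude tied exponents, where constant and logarithmic factors can matter. When $\cE(O,P)$ has several points, we do not determine which of them exponential weights selects. Finally, the meta-game remains open for more than two players, where a change in one player's interval can alter several relations at once.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:forward}}

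For each round $t$, define a random strategy profile $f^t$ by
\[
f^t_k(y)=a^t[y]_k,\qquad y\in A_{O_k}.
\]
The first lemma shows that $f^t$ predicts the effect of every intervention. Let $H_k=\max\{h_i:i\notin O_k,\ i\ne k\}$, with $H_k=0$ if there is no such $i$, and put
\[
\Delta=\sum_{k=1}^nH_k\Big(\frac1{s_k}+\sum_{i\in O_k}\frac2{h_i}\Big).
\]

\begin{lemma}\label{lem:structure}
For every set $S$ and every $c\in A_S$, we have $\frac1T\sum_{t=1}^T\P\{a^t[c]\ne f^t[c]\}\le\Delta$.
\end{lemma}

\begin{proof}
The equations \eqref{eq:struct} have a unique solution. It therefore suffices to bound, for each $k\notin S$, the probability that $a^t[c]_k\ne f^t_k(a^t[c]_{O_k})$.

Let $c'$ be the restriction of $c$ to $S\cap O_k$, and let $u=\max\{1,t-H_k+1\}$. Every $i\in S\setminus O_k$ has $u_i(t)\ge u$. Hence the $(t,c)$-run and the $(t,c')$-run coincide before round $u$, and \eqref{eq:I} gives
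\begin{equation}\label{eq:couple}
\P\{a^t[c]_k\ne a^t[c']_k\}\le\sum_{u<v\le t}\omega_k(v).
\end{equation}

Suppose that no member of $O_k$ updates in rounds $u,\dots,t$. Then these players chose their current actions before round $u$, so $a^t[c]_{O_k}=a^t[c']_{O_k}$. Fix the seeds and call this common value $y$. It extends $c'$, and in the $(t,c')$-run each $i\in O_k$ plays $y_i$ in rounds $u_i(t),\dots,t$. Forcing these actions thus changes nothing: by induction on rounds, the $(t,y)$-run and the $(t,c')$-run agree through round $t$. We conclude that
\[
a^t[c']_k=a^t[y]_k=f^t_k\big(a^t[c]_{O_k}\big).
\]
For such $t$, the failure probability is bounded by \eqref{eq:couple}.

Each $v$ appears in \eqref{eq:couple} for at most $H_k$ values of $t$, so these bounds sum to at most $H_kT/s_k$. The number of remaining rounds is at most $\sum_{i\in O_k}H_k\lceil T/h_i\rceil\le\sum_{i\in O_k}2H_kT/h_i$. Summing over $k$ proves the lemma.
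\end{proof}

Now fix $j,g,x,\phi$ as in \eqref{eq:eq}, and let
\[
X_t=\one\{f^t_{P_j}=g\}\Big(\ell_j(a^t[x])-\ell_j\big(a^t[x,\,j\to\phi(a^t[x]_j)]\big)\Big).
\]

\begin{lemma}\label{lem:incentive}
For every integer $1\le w\le T$,
\[
\E\Big(\frac1T\sum_{t=1}^TX_t\Big)_+\le\epsilon_j+2(r_j+1)\Big(\frac1w+\sum_{i\in P_j}\frac1{h_i}\Big)+\sqrt{\frac wT}.
\]
\end{lemma}

\begin{proof}
Divide the rounds into blocks, starting a new block in rounds $1,1+w,1+2w,\dots$ and at every update of a member of $P_j$. There are at most $2T(1/w+\sum_{i\in P_j}1/h_i)$ blocks.

Fix a block $W=\{v,\dots,v'\}$. For $t\in W$ and $i\in P_j$ we have $u_i(t)=u_i(v)\le v$. This has two consequences. First, the $(t,x)$-run is the same run for all $t\in W$, and in it $j$ uses its own algorithm against valid algorithms of the other players. Second, $f^t_{P_j}$ is constant on $W$ and $\cF_v$-measurable. Indeed, for $i\in P_j$ and $y\in A_{O_i}$, property \eqref{eq:closed} shows that the $(t,y)$-run equals the $(v,y)$-run, and $f^t_i(y)$ is the action that $i$ chooses there in round $u_i(v)$.

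Let $Y_W=\sum_{t\in W}X_t$. Apply \eqref{eq:R} in the $(v,x)$-run to the interval $\{v+1,\dots,v'\}$, and bound $X_v$ by one. This gives
\[
\E[Y_W\mid\cF_v]\le\epsilon_j|W|+r_j+1.
\]
Since $Y_W$ is $\cF_{v'}$-measurable, the differences $Y_W-\E[Y_W\mid\cF_v]$ are orthogonal across blocks. Each has second moment at most $|W|^2\le w|W|$. Their sum therefore has expected absolute value at most $\sqrt{wT}$. Summing over blocks and dividing by $T$ proves the lemma.
\end{proof}

We can now prove the theorem. By genericity, $\alpha_i<\sigma_k$ for every $i\notin O_k$ other than $k$, while $\alpha_i>\sigma_k$ for $i\in O_k$. Hence $\Delta\to0$. With $w=\lceil T^{(1+\rho_j)/2}\rceil$, the bound in Lemma \ref{lem:incentive} also tends to zero, because $\alpha_i>\rho_j$ for $i\in P_j$.

Let $\hat\pi_T$ be the empirical distribution of $f^1,\dots,f^T$. Apply Lemma \ref{lem:structure} to $x$ and to $(x,j\to b)$ for each $b\in A_j$. It shows that the left side of \eqref{eq:eq} at $\hat\pi_T$ differs from $\frac1T\sum_tX_t$ by at most $2(K+1)\Delta$ in expected absolute value. There are finitely many constraints, so their largest violation at $\hat\pi_T$ tends to zero in probability.

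The largest violation is a continuous function on a compact simplex. It follows that equilibria exist and that the distance from $\hat\pi_T$ to the set of equilibria tends to zero in probability. Finally, by Lemma \ref{lem:structure} with $S=\emptyset$, the expected total variation distance between $\hat\nu_T$ and the law of $f[\emptyset]$ under $\hat\pi_T$ is at most $\Delta$. \qed

\subsection{Proof of Theorem \ref{thm:converse}}

Throughout, $T$ is large and $\gamma=1/\log T$. Let $h_j$, $s_j$ and $w_j$ be $T^{\alpha_j}$, $T^{\sigma_j}$ and $T^{\rho_j}\log^4T$, each rounded up to a power of two. Starting from round $1$, player $j$ divides time into epochs, \emph{batches} and \emph{phases} of these three lengths. Any two of the resulting partitions, including those of different players, are nested.

We use the following result of Blum and Mansour \cite{bm}. Given $\Lambda$ and $G$, there is a deterministic full-information algorithm that chooses distributions $p_1,p_2,\dots$ on $A_j$ such that
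\begin{equation}\label{eq:bm}
\sum_l\sum_{b\in A_j}p_l(b)\big(\lambda_l(b)-\lambda_l(\phi(b))\big)\le C_KG\sqrt\Lambda
\end{equation}
for every map $\phi$ and every sequence of at most $\Lambda$ loss vectors $\lambda_l\in[0,G]^{A_j}$. The constant $C_K$ depends only on $K$.

\paragraph{The algorithm.} A \emph{script} is a sequence $F^1,\dots,F^T$ of strategy profiles in which each $F^t_j$ is constant on the epochs of $j$. Fix a script.

At each update, player $j$ forms a proposal. Independently, with probability $\gamma$ it \emph{explores}, playing a uniformly random action for the epoch. Otherwise it plays the proposal. Let $z^t$ be the proposal in force in round $t$, and define
\[
m_t(b)=\ell_j(a^t[j\to b]),\qquad\hat m_t(b)=\frac{|A_j|}{\gamma}\,\one\{j\text{ explores with }b\text{ in round }t\}\,\ell_j(a^t)\in[0,K/\gamma].
\]

Each phase begins in \emph{script mode}. In this mode $z^t=F^t_j(y)$, where $y$ lists the actions of $O_j$ in the last round of the previous batch. In the very first batch, $y$ is arbitrary. For each $\phi\in\Phi_j$, the player keeps the running sum
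\[
D_\phi=\sum_{t\text{ so far in the phase}}\big(\hat m_t(z^t)-\hat m_t(\phi(z^t))\big).
\]
If some $D_\phi$ exceeds $(n+3)\gamma w_j$ at the end of a batch, the player spends the rest of the phase in \emph{fallback mode}. There it starts the algorithm of \eqref{eq:bm} with $\Lambda=w_j/s_j$ and $G=K/\gamma$, and takes one step per batch. It draws its proposals independently from the current $p_l$ and uses the batch average of $\hat m_t$ as $\lambda_l$.

\paragraph{Step 1: the algorithm has the required clock, for every script.} The actions in a batch depend only on the player's seeds and on play before that batch. Thus \eqref{eq:I} holds with $\omega_j=1$ at the starts of batches and $0$ elsewhere.

For \eqref{eq:R}, fix arbitrary opponents, a complete phase and $\phi$, and condition on the seeds before the phase. The regret in round $t$ is $m_t(a^t_j)-m_t(\phi(a^t_j))$. Replacing $a^t_j$ by $z^t$ changes its expectation by at most $2\gamma$.

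The vector $m_t$ does not depend on the seeds that $j$ uses in its current epoch. If $j$ explores with $b$, then $\ell_j(a^t)=m_t(b)$. The exploration draw is independent of $m_t$, the proposal and the past. We may therefore replace $m_t$ by $\hat m_t$ in the expected regret of either mode, and in fallback mode we may also average the proposal over $p_l$.

The rounds in script mode then contribute the expected value of $D_\phi$ when that mode ends, which is at most $(n+3)\gamma w_j+Ks_j/\gamma$. By \eqref{eq:bm}, the rounds in fallback mode contribute at most $C_KK\sqrt{s_jw_j}/\gamma$. Since $s_j\le2\gamma^4w_j$, the expected regret of the phase is $O(\gamma w_j)$. An interval consists of complete phases and at most two partial ones. Hence \eqref{eq:R} holds with $\epsilon_j=O(\gamma)$ and $r_j=2w_j$.

Learners with the given clocks therefore exist, and the proof of Theorem \ref{thm:forward} shows that $\cE(O,P)$ is nonempty.

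\paragraph{Step 2: a random script.} Let $\pi$ be an equilibrium with outcome $\nu$. Number the players so that $\alpha_1\ge\dots\ge\alpha_n$. In any round, the set of players who update is empty or has the form $\{k,\dots,n\}$. In that round, redraw $(F_k,\dots,F_n)$ from $\pi$ conditionally on the current $(F_1,\dots,F_{k-1})$, independently of all seeds. Then $F^t\sim\pi$ for every $t$. The script is independent across the epochs of player $1$, whose number tends to infinity. Thus its empirical distribution tends to $\pi$ in probability.

Let $d_i$ be the largest of the numbers $s_k$ with $i\in O_k$ and $w_k$ with $i\in P_k$, or $0$ if there are none. By the definitions of $O$ and $P$, we have $d_i/h_i\le T^{-\Omega(1)}$. Call a round \emph{bad} if it is among the first $d_i$ rounds of an epoch of some player $i$, and \emph{good} otherwise. Call a phase of $j$ \emph{dirty} if it lies within the first $d_i$ rounds of an epoch of some $i\in P_j$, and \emph{clean} otherwise. Dirty phases consist of bad rounds. By nesting, a clean phase of $j$ is disjoint from the first $d_i$ rounds of every epoch of every $i\in P_j$.

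Consider the \emph{modified system} in which no player enters fallback mode during a clean phase. Let $e^t$ assign to each player who explores in round $t$ its exploratory action. In a good round $t$, every player is in script mode. Moreover, each $i\in O_j$ has $t-u_i(t)\ge d_i\ge s_j$, so the action of $i$ that $j$ read before its current batch is still being played. Therefore, in the modified system,
\begin{equation}\label{eq:good}
a^t=F^t[e^t]\qquad\text{in every good round }t.
\end{equation}

\paragraph{Step 3: the modification is unlikely to matter.} Work in the modified system. Fix a player $j$, a clean phase $W$ of $j$ and a map $\phi$. Let $e^t_{-j}$ be $e^t$ with player $j$ removed, let $\tilde z^t=F^t[e^t_{-j}]_j$, and define
\[
Z_t=\frac{|A_j|}\gamma\,\ell_j(F^t[e^t])\Big(\one\{j\text{ explores with }\tilde z^t\}-\one\{j\text{ explores with }\phi(\tilde z^t)\}\Big).
\]
By \eqref{eq:good}, $Z_t$ is the increment of $D_\phi$ in every good round. Both quantities are always at most $K/\gamma$ in absolute value.

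Let $H=\max_{i\notin P_j}h_i$. Genericity and $\alpha_j<\rho_j$ give $w_j/H\ge T^{\Omega(1)}$. The bad rounds in $W$ come only from players outside $P_j$, so there are at most $w_j\sum_id_i/h_i$ of them. Consequently, $D_\phi$ stays within $\gamma w_j$ of the corresponding partial sum of the $Z_t$.

Condition on the script and the seeds before $W$. No member of $P_j$ updates in $W$, so their strategies $g$ and their explorations are fixed. By \eqref{eq:closed}, so is $x=F^t[e^t]_{P_j}$. Divide $W$ into blocks of length $H$. At the start of each block, exactly the players outside $P_j$ update. Hence the sums of $Z_t$ over different blocks are independent, and each $F^t$ has law $\pi(\,\cdot\mid f_{P_j}=g)$.

Averaging over the exploration of $j$ gives
\[
\E Z_t=\E\Big[\ell_j\big(F^t[e^t_{-j}]\big)-\ell_j\big(F^t[e^t_{-j},\,j\to\phi(\tilde z^t)]\big)\Big].
\]
With probability at least $1-n\gamma$, independently of $F^t$, nobody outside $P_j\cup\{j\}$ explores. On this event we may replace $e^t_{-j}$ by $x$, and the conditional expectation is nonpositive by \eqref{eq:eq}. Thus $\E Z_t\le n\gamma$.

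By Hoeffding's maximal inequality, the probability that some partial sum over complete blocks exceeds $(n+1)\gamma w_j$ is at most
\[
\exp\Big(-\frac{\gamma^4w_j}{2K^2H}\Big)\le\exp\big(-T^{\Omega(1)}\big).
\]
An incomplete block adds at most $KH/\gamma\le\gamma w_j$. Outside the exceptional event, $D_\phi$ therefore never exceeds $(n+3)\gamma w_j$ during $W$.

A union bound over players, phases and maps shows that, with probability $1-o(1)$, no threshold is exceeded in any clean phase. On this event the original and modified systems coincide, by induction on rounds.

\paragraph{Step 4: conclusion.} The fraction of bad rounds is $o(1)$, and the expected fraction of rounds in which someone explores is at most $n\gamma$. By \eqref{eq:good} and Step 3, we have $a^t=F^t[\emptyset]$ in all but an expected $o(1)$ fraction of rounds. With Step 2 this gives $\E\|\hat\nu_T-\nu\|_1\to0$, where the expectation includes the script. For each $T$, fix a script whose conditional expectation is at most this average. By Step 1, the resulting learners have the required clocks. \qed

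\subsection{Proof of Proposition \ref{prop:exp3}}

Fix an action $b^*$, and let $p'$ be the distribution after one update. The inequalities $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $\log(1-1/T)\ge-2/T$ for $T\ge2$ give
\[
\log p'(b^*)\ge\log p(b^*)-\frac2T+\eta\big(\langle p,\hat\lambda\rangle-\hat\lambda(b^*)\big)-\frac{\eta^2}2\langle p,\hat\lambda^2\rangle.
\]
Here $\langle p,\hat\lambda\rangle$ is the realized average loss of the epoch. The seed used to draw $b$ is independent of the past and of the losses that the various actions would incur in this epoch. Hence $\hat\lambda(b^*)$ has the same conditional mean as the epoch average of $\ell_j(a^t[j\to b^*])$, and $\langle p,\hat\lambda^2\rangle$ has conditional mean at most $K$. Sum over the complete epochs of an interval and use $1/(KT)\le p(b^*)\le1$. Allowing for two partial epochs, we obtain \eqref{eq:R} with
\[
\epsilon=K\eta/2,\qquad r=h\big(\log(KT)+2\big)/\eta+2h.
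\]

For inertia, note that passing from $p$ to $q$ can lower only the probability of the action $b$ that was played, and $q(b)\ge p(b)e^{-\eta\lambda/p(b)}\ge p(b)-\eta$. Since $\eta\ge1/T$ for large $T$, one update moves $p$ by at most $2\eta$ in total variation.

If two runs coincide before round $u$ and there are $l$ updates in rounds $u+1,\dots,t$, the two distributions in force in round $t$ differ by at most $4\eta l$. Inverting their distribution functions at a common uniform seed gives different actions with probability at most $4K\eta l$. Thus \eqref{eq:I} holds with $\omega=4K\eta$ at updates, and $s=h/(4K\eta)$. Both $r$ and $s$ are $T^{\rho+o(1)}$. \qed

\subsection{Proof of Theorem \ref{thm:orders}}

In the games below, all players who are not mentioned have a single action. We use two consequences of \eqref{eq:eq}. Summing over $g$ removes the indicator. Alternatively, for each $g$ we may take $x$ to be the actions that $g$ itself produces, which are well defined by \eqref{eq:closed}. Summing over $g$ then gives the constraint without any intervention, and the deviation may depend on $g$.

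\paragraph{Part (a).} By Theorems \ref{thm:forward} and \ref{thm:converse}, the clocks enforce $\succ$ exactly when $\cE(O,P)\subseteq\cE(\succ)$ in every game. This proves sufficiency.

For necessity, fix $i\ne j$. Let $i$ choose a bit $x$ and $j$ a bit $y$, with $\ell_i=x-2y$ and $\ell_j=\one\{x\ne y\}$. If $i\succ j$, then $j$ must copy $x$, so $\cE(\succ)$ contains only $(1,1)$. Otherwise $i$ cannot affect $y$ and must always play $0$, so $\cE(\succ)$ contains only $(0,0)$.

If $i\in O_j$, the strategies $x=1$ and $f_j(x)=x$ form an equilibrium for $(O,P)$. Hence $i\succ j$. If $i\notin P_j$, the constant strategies $x=y=0$ form an equilibrium for $(O,P)$. Hence $i\not\succ j$. Thus $O_j\subseteq\{i:i\succ j\}\subseteq P_j\subseteq O_j$.

\paragraph{Part (b).} By part (a), an enforced order satisfies $i\succ j\iff\alpha_i>\rho_j$, so it is represented by the intervals $[\alpha_i,\rho_i]$. Conversely, take any interval representation. Enlarge the intervals slightly so that all endpoints are distinct, and rescale them into $(0,1)$. They define sharp generic clocks, which enforce $\succ$ by part (a).

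\paragraph{Part (c).} If \eqref{eq:fishburn} fails, transitivity shows that there are four distinct players whose only mutual relations are, after renumbering, $1\succ3$ and $2\succ4$. Each $i\in\{1,2\}$ chooses bits $(x_{i3},x_{i4})$, and each $j\in\{3,4\}$ chooses bits $(y_{1j},y_{2j})$. The losses are
\begin{align*}
\ell_1&=(x_{13}-2y_{13})+5(x_{14}-2y_{14}),&\ell_3&=\one\{y_{13}\ne x_{13}\}+\one\{y_{23}\ne x_{23}\},\\
\ell_2&=(x_{24}-2y_{24})+5(x_{23}-2y_{23}),&\ell_4&=\one\{y_{14}\ne x_{14}\}+\one\{y_{24}\ne x_{24}\}.
\end{align*}
Let $a^*$ be the profile with $x_{13}=y_{13}=x_{24}=y_{24}=1$ and all other bits $0$. It belongs to $\cE(\succ)$: let each follower copy the bit addressed to it by its own leader and set its other bit to $0$.

We next show that $a^*$ is the only element of $\cE(\succ)$. In any equilibrium, put $p=\P\{x_{14}=1\}$ and $q=\P\{x_{23}=1\}$. Player $3$ can obtain expected loss $q$ by matching $x_{13}$ and setting $y_{23}=0$. Therefore $\P\{y_{13}\ne x_{13}\}\le q$, both without intervention and when any action is imposed on player $1$. A deviation by player $1$ to $(1,0)$ does not affect $y_{14}$, so its constraint gives
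\[
-\P\{x_{13}=1\}-2q+5p\le-1+2q.
\]
Hence $5p\le4q$. Symmetrically $5q\le4p$, so $p=q=0$. Both followers then have zero loss, the last display gives $x_{13}=1$, and likewise $x_{24}=1$. The outcome is $a^*$.

Now suppose that $a^*\in\cE(\succ')$ for an interval order $\succ'$. Player $1$ has loss $-1$ at $a^*$. If $1\not\succ'3$, then deviating to $(0,0)$ leaves $y_{13}=1$ and gives loss at most $-2$. So $1\succ'3$, and similarly $2\succ'4$. By \eqref{eq:fishburn} and symmetry we may assume that $1\succ'4$. Player $4$ then follows both leaders and must match both bits after every intervention. By deviating to $(0,1)$, player $1$ obtains loss at most $-5$, a contradiction.

Sharp generic clocks enforce some interval order $\succ'$, and $\cE(\succ')$ is closed. Hence $\hat\nu_T$ cannot converge to $a^*$. \qed

\subsection{Proof of Corollary \ref{cor:sqrt}}

By Proposition \ref{prop:exp3}, player $i$ has a sharp clock with $\alpha_i=1-m_i$ and $\rho_i=1-m_i/2$. These clocks are generic, and $\alpha_i>\rho_j$ exactly when $m_i<m_j/2$. Theorem \ref{thm:forward} gives the first claim.

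With $z_i=-\log_2m_i\ge0$, the condition reads $z_i>z_j+1$. This is the order of the unit intervals $[z_i,z_i+1]$. Conversely, given unit intervals, translate them so that all $z_i\ge0$. Multiplying every $z_i$ by a number slightly less than one preserves the order and removes all equalities $z_i=z_j+1$. \qed

\subsection{Proof of Proposition \ref{prop:regression}}

Let $\succ$ be the enforced order, call the decision-maker player $0$, and fix an equilibrium. All statements about strategies below hold with probability one.

A group $i$ with $i\not\succ0$ cannot affect $\theta$, by transitivity. Since $\theta>0$, condition \eqref{eq:eq} forces $f_i\equiv B$. Once the actions of the decision-maker's predecessors are imposed, all shifts are therefore determined and do not depend on $\theta$. Condition \eqref{eq:eq} then forces $\theta=1/(1+Q(\mu))$.

For part (a), it remains to consider a single group that leads. It minimizes $-\mu/(1+\mu^2)$, so $\mu=1$ and $\theta=1/2$.

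For part (b), we treat the groups $i\succ0$ from the bottom of the order upward. Suppose every group below $i$ plays the constant strategy $B$. After any intervention on the predecessors of $i$, a deviation by $i$ changes no other shift. These predecessors also precede the decision-maker, so the slope is still $1/(1+Q(\mu))$. The loss of $i$ is thus $-\mu_i/(1+Q(\mu))$. This is strictly decreasing in $\mu_i$ on $[0,B]$, because
\[
1+Q(\mu)-2\mu_i^2/m\ge1-B^2/m>0.
\]
Hence $f_i\equiv B$. In each case $\cE(\succ)$ is a single profile, and Theorem \ref{thm:forward} applies. \qed

\subsection{Proof of Proposition \ref{prop:meta}}

The interval $[\min\mathcal A,\max\mathcal R]$ overlaps every available interval. Either player can therefore impose simultaneous play, which proves necessity. If both choose this interval, neither can change the order, so simultaneous play always arises in equilibrium.

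Now suppose that both players weakly prefer player $1$ leading to simultaneous play. Let player $1$ choose $[\max\mathcal A,\max\mathcal R]$ and player $2$ choose $[\min\mathcal A,\min\mathcal R]$, so that $1\succ2$. No available interval lies above the first or below the second. A unilateral deviation thus either preserves the order or produces simultaneous play, and it is not profitable. The case in which player $2$ leads is symmetric. \qed

\end{document}
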